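\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\clA}{\mathcal A}\newcommand{\clE}{\mathcal E}
\newcommand{\clV}{\mathcal V}\newcommand{\clZ}{\mathcal Z}
\newcommand{\bfA}{\mathbf A}\newcommand{\bfB}{\mathbf B}
\newcommand{\bfK}{\mathbf K}\newcommand{\bfPi}{\mathbf\Pi}
\newcommand{\bfx}{\mathbf x}\newcommand{\bfy}{\mathbf y}
\newcommand{\bfh}{\mathbf h}\newcommand{\fkS}{\mathfrak S}
\newcommand{\bbR}{\mathbb R}\newcommand{\rmd}{\,\mathrm d}
\newcommand{\rmi}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}\DeclareMathOperator{\erfc}{erfc}

\begin{document}
\title[Ensemble Riccati feedback under rank-one uncertainty]
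{Ensemble Riccati feedback under rank-one uncertainty: a threshold at relative degree four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tracking feedback computed from the Riccati equation of an ensemble of $N$ training parameters is studied for large $N$ and long horizons $T$. The plants are finite-dimensional and stabilizable, with one input, a rank-one uncertainty, and a definite terminal weight. A fixed fraction of the training systems have unstable eigenvalues that do not cluster. If the channel from the input to the uncertainty has stable zeros, its relative degree $r$ decides the outcome. For $r\le4$ every plant is stabilized, but it is held near the origin whatever the target. For $r\ge5$ every plant is destabilized, with amplification at least $\exp(cT\min\{N,T\})$. The stationary feedback is also shown to fail for large $N$ if $r\ge2$ and there is an unstable zero, and for a heat equation with an uncertain Robin coefficient away from the actuator.
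\end{abstract}
\maketitle

\section{Introduction}
We consider linear control systems
\begin{equation}\label{eq:sys}
\dot y=\clA_\sigma y+Bu,\qquad y(0)=y_\circ,
\end{equation}
whose state should follow a target $g$ on $[0,T]$, although the parameter $\sigma\in\fkS$ is unknown. Guth, Kunisch, and Rodrigues \cite{GKR24} proposed the following feedback. One fixes training parameters $\varSigma=(\sigma_i)_{i=1}^N$ and solves the tracking problem for the $N$ corresponding copies of \eqref{eq:sys}, driven by a common input. The optimal feedback depends on $N$ states, and each of them is replaced by the state of the true plant. In the experiments of \cite{GKR24} the result is more robust than the feedback for the mean parameter.

One would expect a finer training set to improve this feedback. We ask whether it does: \emph{what happens to the true plant when $N$ and $T$ are both large?}

Let the state be finite-dimensional, the input scalar, each plant stabilizable, and the terminal weight definite. Let the ensemble be \emph{rich}, meaning that a fixed fraction of the training systems have unstable eigenvalues that do not cluster (Assumption~\ref{A:rich}). Denote by $-k(t)$ the linear part of the feedback when the remaining time is $t$. We show that $\kappa(t):=k(t)B\ge c\min\{N,t\}$ for large $N$ and $t$, and that
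\[
k(t)\clA_\sigma^{j-1}B=\frac{\kappa(t)^j}{j!}\,(1+o(1))\qquad\text{as }\min\{N,t\}\to\infty,
\]
for each $j$ such that $\clA_\sigma^{j-1}B$ does not depend on $\sigma$. The weights of the cost functional do not appear in this relation.

Now let the uncertainty have rank one, $\clA_\sigma=\clA+d_\sigma L$ with a row vector $L$. This covers one uncertain entry or column of the matrix, or one uncertain spring or damper. Let $r$ be the relative degree from $u$ to $Ly$. The fast modes of the closed loop are then governed by the polynomial $\sum_{j\le r}w^j/j!$, which is Hurwitz only for $r\le4$. We prove the following for all $\sigma\in\fkS$, including the training parameters.
\begin{enumerate}
\item If the zeros of $(\clA,B,L)$ are stable and $r\le4$, the plant is stabilized for large $N$ and $T$, but the target is lost. Starting from rest, the root mean square of the state is at most $C(T^{-1/2}+N^{-1})\|g\|_\infty$.
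\item If the zeros are stable and $r\ge5$, then for $g=0$, almost every $y_\circ$, and large $N$ and $T$, we have $|y(T)|\ge\exp(cT\min\{N,T\})$. With no control at all, the growth is at most $\exp(CT)$.
\item If there is a zero with positive real part, the gain of the stationary feedback ($T=\infty$) is exponentially large in $N$. For $r\ge2$, so is the growth rate of the closed loop. For $r=1$, stability can depend on the parity of $N$.
\end{enumerate}
In (1) and (2) no relation between $N$ and $T$ is required. We also treat an unstable heat equation whose actuator stays away from the uncertain boundary. There the stationary feedback creates an unstable eigenvalue of order $N^{2/3}$.

The uncertainty need not be large for these failures. The set $\fkS$ can be an interval so short that the Riccati feedback of one parameter stabilizes all plants. How large $N$ and $T$ must be depends on $\fkS$.

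\subsection{Related literature}
The closest works are \cite{GKR24} and \cite{GKR25}, where the stationary feedback was introduced. Their estimates are perturbative in $\|\clA_{\sigma_i}-\clA_\sigma\|$, with constants that involve the Riccati solution and, in \cite{GKR24}, the horizon. They do not describe the regime considered here. Experiments in \cite{GKR25} indicate that the training set must be fine enough; we show that it can also be too fine. We know of no earlier description of this closed loop for large unstable ensembles and long horizons.

The extended Riccati equation also occurs in averaged optimal control \cite{PPF}. Feedbacks that have access to the states of all members of an ensemble are studied in \cite{Chen,SW}. In \cite{BIGKV}, a feedback shared by all plants is optimized directly.

That the partial sums of $e^w$ cease to be Hurwitz at degree five is classical \cite{Iverson}. A threshold at relative degree four is also known for predictive controllers that are designed from a truncated Taylor expansion of the output \cite{CBG}. Here nothing is truncated by design, and the Riccati equation is solved exactly. For a single plant, high Riccati gains caused by cheap control lead instead to Butterworth patterns, which are stable for all $r$ \cite[Ch.~3]{KS}.

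Several ideas in the proofs are borrowed. Theorem~\ref{T:gain} is modeled on Liv\v sic's triangular representation of operators with rank-one real part \cite{GK}, and it uses the logarithmic bound for triangular truncation, cf.~\cite{Kahan}. We also use the normal form with zero dynamics \cite{Isidori}, Kalman's return difference identity \cite{Kalman}, and Blaschke products of unstable poles as in \cite{FL}. The error function limit in Section~\ref{sS:heat} is analogous to the one for partial sums of $e^w$ in \cite{NR}.

\subsection{Contents and notation}
Section~\ref{S:fb} recalls the feedback and states the assumptions. Section~\ref{S:gain} describes the gains, for uncertainty of any rank. Statements (1) and (2) are Theorems~\ref{T:low} and~\ref{T:high}, and statement (3) is part of Theorem~\ref{T:stat}. Section~\ref{S:ex} contains examples, among them the heat equation.

Euclidean norms are denoted by $|\cdot|$, and $\log^+:=\max\{\log,0\}$. A matrix or polynomial is Hurwitz if its eigenvalues or zeros have negative real parts. The positive constants $c$, $C$, and $\tau$ may change from line to line. They depend on the family of systems, on the cost weights $Q$ and $P$, and on $\varepsilon$ in Assumption~\ref{A:rich}. They never depend on $N$, $\varSigma$, $\sigma$, $t$, $T$, or $g$. We abbreviate
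\[
m(t):=\min\{N,t\},\qquad \ell(t):=\log(3+m(t)).
\]

\section{The ensemble feedback}\label{S:fb}
Except in Section~\ref{sS:heat}, the state space is $H=\bbR^n$ and $B\in H$. The running and terminal weights $Q$ and $P$ are matrices with $n$ columns. The following holds in Sections~\ref{S:fb}--\ref{S:stat}.

\begin{assumption}\label{A:basic}
The set $\fkS\subset\bbR^S$ is compact, $\sigma\mapsto\clA_\sigma$ is affine, each pair $(\clA_\sigma,B)$ with $\sigma\in\fkS$ is stabilizable, and $P$ is injective.
\end{assumption}

Affine dependence is no restriction, since the entries of the matrix can serve as parameters.

\subsection{Extended system}
Let $\clE x:=(x,\dots,x)\in H^N$, $\bfA:=\diag(\clA_{\sigma_i})$, $\bfB:=\clE B$, and $w_i:=1/N$. Let $\bfPi$ solve
\begin{equation}\label{eq:ric}
\dot\bfPi=\bfPi\bfA+\bfA^*\bfPi-\bfPi\bfB\bfB^*\bfPi+\diag(w_iQ^*Q),\qquad\bfPi(0)=\diag(w_iP^*P).
\end{equation}
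Then
\begin{equation}\label{eq:val}
\langle\bfPi(t)\bfx,\bfx\rangle=\min_{u\in L^2(0,t)}\Big\{\|u\|_{L^2}^2+\sum_{i=1}^Nw_i\Big(\int_0^t|Qx_i|^2\rmd s+|Px_i(t)|^2\Big)\Big\},
\end{equation}
where $\dot x_i=\clA_{\sigma_i}x_i+Bu$ and $(x_i(0))_i=\bfx$. Since $P$ is injective, $\bfPi(t)$ is positive definite.

For $g\in W^{1,2}(0,T;H)$, the tracking cost is obtained by replacing $x_i$ with $x_i-g$ in the functional in \eqref{eq:val}, with $t=T$. By \cite[Thm.~2.1]{GKR24}, its optimal input at the extended state $\bfy$ is $-\bfB^*(\bfPi(T-t)(\bfy-\clE g)+\bfh)$, where
\[
-\dot\bfh=(\bfA^*-\bfPi(T-t)\bfB\bfB^*)\bfh+\bfPi(T-t)(\bfA\clE g-\clE\dot g),\qquad\bfh(T)=0.
\]

\subsection{The closed loop of the true plant}
Substituting $\bfy=\clE y$ gives the closed-loop system of \cite[Sect.~2.3]{GKR24},
\begin{equation}\label{eq:cl}
\dot y=\clA_\sigma y-Bk(T-t)y+Bv(t),\qquad y(0)=y_\circ,
\end{equation}
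with $k(t):=\bfB^*\bfPi(t)\clE$ and $v(t):=k(T-t)g(t)-\bfB^*\bfh(t)$. We set $\kappa(t):=k(t)B=\langle\bfPi(t)\bfB,\bfB\rangle$.

\begin{lemma}\label{L:v}
We have $|k(t)|\le Ce^{Ct}$ and $\int_t^Tv^2\rmd s\le C(1+T-t)\|g\|_\infty^2$.
\end{lemma}
\begin{proof}
Taking $u=0$ in \eqref{eq:val} gives $\|\clE^*\bfPi(t)\clE\|\le Ce^{Ct}$, hence the first bound. By completion of squares, the tracking cost on $(t,T)$ of any trajectory $(\bfy,u)$ equals the minimal cost from $\bfy(t)$ plus $\int_t^T|u+\bfB^*\bfPi(T-s)\bfy-v|^2\rmd s$. The minimal cost is nonnegative, so $(\bfy,u)=(0,0)$ gives $\int_t^Tv^2\rmd s\le\int_t^T|Qg|^2\rmd s+|Pg(T)|^2$.
\end{proof}

\subsection{Rich ensembles}
We fix $\varepsilon>0$.

\begin{assumption}\label{A:rich}
There are a set $I\subseteq\{1,\dots,N\}$ with $\#I\ge\varepsilon N$ and eigenvalues $\lambda_i$ of $\clA_{\sigma_i}$, $i\in I$, such that
\begin{equation}\label{eq:rich}
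\Re\lambda_i\ge\varepsilon\quad\text{and}\quad\sum_{i,l\in I,\ i\ne l}\log^+\frac1{|\lambda_i-\lambda_l|}\le\frac{N^2}\varepsilon.
\end{equation}
\end{assumption}

For instance, let $\fkS$ be an interval. Suppose that on some subinterval there is a continuous branch of eigenvalues with $\Re\lambda(\sigma)\ge c$ and $|\lambda(\sigma)-\lambda(\sigma')|\ge c|\sigma-\sigma'|$. Since the logarithm is integrable, equidistant grids satisfy Assumption~\ref{A:rich} with one $\varepsilon$ for all large $N$. So do independent uniform samples, almost surely, by the law of large numbers for $U$-statistics.

\section{Gains for large ensembles and long horizons}\label{S:gain}

\subsection{Comparing the gains with the exponential series}
Lemma~\ref{L:D} and the first step of the proof of Theorem~\ref{T:gain} hold, with the same constants, for arbitrary weights $w_i>0$ with sum one. The second step will use this.

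\begin{lemma}\label{L:D}
Let $D:=\bfPi\bfA+\bfA^*\bfPi-\bfPi\bfB\bfB^*\bfPi$. Then $\pm\dot\bfPi(t)\le C\bfPi(t)$ and $\pm D(t)\le C\bfPi(t)$ for all $t\ge0$.
\end{lemma}
\begin{proof}
By \eqref{eq:ric} and Jensen's inequality,
\[
|\langle\dot\bfPi(0)\bfx,\bfx\rangle|\le C\sum_iw_i|x_i|^2\le C\langle\bfPi(0)\bfx,\bfx\rangle.
\]
Let $\bfx(\cdot)$ be an optimal trajectory in \eqref{eq:val}, so that $\dot\bfx(s)=(\bfA-\bfB\bfB^*\bfPi(t-s))\bfx(s)$. Differentiating \eqref{eq:ric} shows that $\langle\dot\bfPi(t-s)\bfx(s),\bfx(s)\rangle$ is constant in $s$. Therefore
\[
|\langle\dot\bfPi(t)\bfx(0),\bfx(0)\rangle|\le C\langle\bfPi(0)\bfx(t),\bfx(t)\rangle\le C\langle\bfPi(t)\bfx(0),\bfx(0)\rangle.
\]
Since $D=\dot\bfPi-\diag(w_iQ^*Q)$, it remains to show that solutions of $\dot x=\clA_\sigma x+Bu$ satisfy
\[
|Qx(0)|^2\le C\Big(\int_0^t(|Qx|^2+u^2)\rmd s+|Px(t)|^2\Big).
\]
For $t\le1$ this follows by solving backward from $x(t)$. For $t>1$, note that each component $f$ of $Qe^{s\clA_\sigma}x(0)$ solves the scalar differential equation given by the characteristic polynomial of $\clA_\sigma$. On its solutions, $\int_0^1f^2\rmd s$ is a positive definite form in $(f(0),\dots,f^{(n-1)}(0))$, continuous in $\sigma$. Compactness and Duhamel's formula give $f(0)^2\le C\int_0^1f^2\rmd s\le C\int_0^1(|Qx|^2+u^2)\rmd s$.
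\end{proof}

\begin{theorem}\label{T:gain}
Under Assumption~\ref{A:basic}, for every ensemble, every $t\ge0$, and every $j\ge1$,
\begin{equation}\label{eq:gain}
\Big|\bfB^*\bfPi(t)\bfA^{j-1}\bfB-\frac{\kappa(t)^j}{j!}\Big|\le C_j\,\ell(t)\,(\kappa(t)+\ell(t))^{j-1}.
\end{equation}
Moreover, $\kappa(t)\le C\min\{N,(1+t)^S\}$.
\end{theorem}
\begin{proof}
\emph{Step 1: the estimates in terms of $N$.} By Schur's theorem, applied to $\bfPi^{1/2}\bfA\bfPi^{-1/2}$, there is a complex matrix $W$ with $W^*W=\bfPi(t)$ such that $G:=W\bfA W^{-1}$ is lower triangular. Put $b:=W\bfB$. Then $|b|^2=\kappa$, $\bfB^*\bfPi\bfA^{j-1}\bfB=b^*G^{j-1}b$, and by Lemma~\ref{L:D},
\[
G+G^*=bb^*+\widetilde D,\qquad\|\widetilde D\|\le C.
\]
The diagonal entries of $G$ are eigenvalues of $\bfA$, hence bounded. Comparing diagonals gives $|b_i|^2\le C$ for each $i$, and so $\kappa\le CN$.

Let $\mathcal T(M)$ be the strictly lower triangular part of a matrix $M$ of order $d$. Splitting $M$ into four blocks gives, by induction, $\|\mathcal T(M)\|\le\lceil\log_2d\rceil\|M\|$. With $V:=\mathcal T(bb^*)$ we have $G=V+\mathcal T(\widetilde D)+\diag(G_{ii})$. Thus $\|V\|\le\kappa$ and $\|G-V\|\le C\log(3+N)$, which yields
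\[
|b^*G^{j-1}b-b^*V^{j-1}b|\le\kappa\big((\kappa+C\log(3+N))^{j-1}-\kappa^{j-1}\big).
\]
Furthermore,
\[
b^*V^{j-1}b=\sum_{i_1>\dots>i_j}|b_{i_1}|^2\cdots|b_{i_j}|^2.
\]
In the expansion of $\kappa^j=(\sum_i|b_i|^2)^j$, the terms with distinct indices add up to $j!\,b^*V^{j-1}b$. The others add up to at most $\binom j2\kappa^{j-1}\max_i|b_i|^2$. This proves \eqref{eq:gain} with $\log(3+N)$ in place of $\ell(t)$.

\emph{Step 2: reducing the ensemble.} Let $d$ be a positive integer. By Carath\'eodory's theorem, there are positive weights $w_i'$ on $N'\le\min\{N,(2d+2j)^S\}$ of the $\sigma_i$ that give the same averages as the $w_i$ to all polynomials in $\sigma$ of degree less than $2d+2j$.

Consider \eqref{eq:val} for the initial states $x_i(0)=q(\clA_{\sigma_i})B$, where $q(s)\in\{1,1+s^{j-1},1-s^{j-1}\}$. In Duhamel's formula for $x_i$, replace the matrix exponentials by their Taylor polynomials of degree $d$. On $[0,t]$ this changes them by at most $2^{-d}e^{Ct}$. For fixed $u$, it turns the state cost into a polynomial in $\sigma_i$ of degree less than $2d+2j$. Hence the functionals for the two sets of weights differ by at most
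\[
2^{-d}e^{C_j(1+t)}(1+\|u\|_{L^2}^2).
\]
Both minimizers satisfy $\|u\|_{L^2}^2\le e^{C_j(1+t)}$, by comparison with $u=0$. For a suitable $d\le C_j(1+t)$, the minima therefore differ by at most one. By polarization, the same holds for $\bfB^*\bfPi\bfA^{j-1}\bfB$ and for $\kappa$. Since $N'\le\min\{N,C_j(1+t)^S\}$, Step~1 for the reduced ensemble gives both claims.
\end{proof}

\subsection{Growth of the leading gain}
\begin{lemma}\label{L:kappa}
Under Assumptions~\ref{A:basic} and~\ref{A:rich}, $\kappa(t)\ge c\,m(t)$ whenever $m(t)\ge\tau$.
\end{lemma}
\begin{proof}
Let $u$ be optimal in \eqref{eq:val} for $\bfx=\bfB$, and put $\hat u(\lambda):=\int_0^te^{-\lambda s}u(s)\rmd s$. Then $\|u\|_{L^2}^2\le\kappa$. By Markov's inequality, there is $I'\subseteq I$ with $\#I'\ge\varepsilon N/2$ and $|x_i(t)|\le C\sqrt\kappa$ for $i\in I'$.

Let $\psi_i$ be a unit row vector with $\psi_i\clA_{\sigma_i}=\lambda_i\psi_i$. The Hautus test and compactness give $|\psi_iB|\ge c$. From $\psi_ix_i(t)=e^{\lambda_it}(1+\hat u(\lambda_i))\psi_iB$ we obtain
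\begin{equation}\label{eq:interp}
|1+\hat u(\lambda_i)|\le C\sqrt\kappa\,e^{-\varepsilon t},\qquad i\in I'.
\end{equation}

Let $1\le\nu\le\varepsilon N/4$ be an integer. Averaged over all subsets of $I'$ with $2\nu$ elements, the sum in \eqref{eq:rich} restricted to the subset is at most $16\nu^2/\varepsilon^3$. Choose a subset obeying this bound, and keep the $\nu$ indices $i$ with the smallest sums over $l$. They form a set $J$ with $\prod_{l\in J\setminus\{i\}}|\lambda_i-\lambda_l|\ge e^{-16\nu/\varepsilon^3}$ for all $i\in J$. Consequently,
\[
\prod_{i\in J}\frac{s+\bar\lambda_i}{s-\lambda_i}=1+\sum_{i\in J}\frac{\rho_i}{s-\lambda_i}\qquad\text{with}\quad\sum_{i\in J}|\rho_i|\le e^{C\nu}.
\]
Letting $s\to\infty$ gives $\sum_i\rho_i=\kappa_J:=2\sum_{i\in J}\Re\lambda_i\ge2\varepsilon\nu$. Setting $s=-\bar\lambda_l$ gives $\sum_i\rho_i/(\lambda_i+\bar\lambda_l)=1$. Hence $\varphi(s):=\sum_i\rho_ie^{-\lambda_is}$ satisfies $\|\varphi\|_{L^2(0,\infty)}^2=\kappa_J$. By \eqref{eq:interp},
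\[
\kappa_J=\sum_{i\in J}\rho_i(1+\hat u(\lambda_i))-\int_0^tu\varphi\rmd s\le\sqrt\kappa\,\big(Ce^{C\nu-\varepsilon t}+\sqrt{\kappa_J}\big).
\]
Take $\nu=\lfloor c\,m(t)\rfloor$ with $c$ so small that $C\nu\le\varepsilon t$ and $\nu\le\varepsilon N/4$. For large $\tau$ we have $\nu\ge1$, and we conclude that $\kappa\ge c\kappa_J\ge c\,m(t)$.
\end{proof}

\section{Closed-loop trajectories}\label{S:traj}
In this section and the next, Assumptions~\ref{A:basic} and~\ref{A:rich} hold together with the following one.

\begin{assumption}\label{A:rank}
We have $\clA_\sigma=\clA+d_\sigma L$, with $d_\sigma\in\bbR^n$ and $L\in\bbR^{1\times n}$, and $L\clA^jB\ne0$ for some $j\ge0$.
\end{assumption}

\subsection{Normal form}
The relative degree $r$ is the least integer with $L\clA^{r-1}B\ne0$. We scale $L$ so that $L\clA^{r-1}B=1$, and define
\[
B_j:=\clA^{j-1}B,\qquad\clV:=\bigcap_{j=0}^{r-1}\ker L\clA^j,\qquad F:=L\clA^r,\qquad\clZ:=(\clA-BF)|_{\clV}.
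\]
The matrix $(L\clA^{i-1}B_j)_{i,j\le r}$ is anti-triangular with ones on the anti-diagonal, so $H=\operatorname{span}\{B_1,\dots,B_r\}\oplus\clV$. The operator $\clZ$ maps $\clV$ into itself, and its eigenvalues are the \emph{zeros} of $(\clA,B,L)$. If $r=n$ there are none, and $\clZ$ counts as Hurwitz. For all $\sigma$,
\begin{equation}\label{eq:nf}
\clA_\sigma B_j=B_{j+1}\quad(j<r),\qquad\clA_\sigma\eta=\clZ\eta+BF\eta\quad(\eta\in\clV).
\end{equation}
In particular, $k(t)B_j=\bfB^*\bfPi(t)\bfA^{j-1}\bfB$ for $j\le r$, and these gains are described by \eqref{eq:gain}. The gains along stable zero dynamics stay bounded.

\begin{lemma}\label{L:zero}
Let $\clV_-$ be the spectral subspace of $\clZ$ for the open left half-plane. Then $|k(t)\eta|\le C|\eta|$ for $\eta\in\clV_-$ and $t\ge0$.
\end{lemma}
\begin{proof}
Under the input $-Fe^{s\clZ}\eta$, every member of the ensemble starting from $\eta$ follows $e^{s\clZ}\eta$. By \eqref{eq:val}, the form $\langle\bfPi\clE\,\cdot,\clE\,\cdot\rangle$ is therefore bounded by $C$ on $\clV_-$. By \eqref{eq:nf} and Lemma~\ref{L:D},
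\[
(k\eta)^2=2\langle\bfPi\clE\eta,\clE\clZ\eta\rangle+2(k\eta)(F\eta)-\langle D\clE\eta,\clE\eta\rangle\le C|\eta|^2+C|k\eta||\eta|.\qedhere
\]
\end{proof}

Write $y=\sum_{j\le r}\xi_jB_j+\eta$ and $\clA_\sigma B_r=\sum_{j\le r}a_jB_j+a'$, with $\eta,a'\in\clV$. Then \eqref{eq:cl} reads
\begin{equation}\label{eq:coord}
\begin{gathered}
\dot\xi_1=-\sum_{j\le r}(kB_j)\xi_j+(F-k)\eta+a_1\xi_r+v,\\
\dot\xi_j=\xi_{j-1}+a_j\xi_r\quad(2\le j\le r),\qquad\dot\eta=\clZ\eta+a'\xi_r.
\end{gathered}
\end{equation}
In the differential equations and inequalities of this section, $k$, $\kappa$, and $\ell$ are evaluated at $T-t$.

Let $\clZ$ be Hurwitz, $N\ge\tau$, and $0\le t\le T-\tau$. By Lemma~\ref{L:kappa}, we can make $\ell/\kappa$ as small as we wish by increasing $\tau$. Put $\chi_j:=\kappa^{j-1}\xi_j$. We use Theorem~\ref{T:gain}, Lemma~\ref{L:zero}, and the bound $|\dot\kappa|\le C\kappa$ from Lemma~\ref{L:D} to obtain
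\begin{equation}\label{eq:scaled}
|\dot\chi-\kappa\Omega\chi|\le C\ell|\chi|+C|\eta|+|v|,\qquad|\dot\eta-\clZ\eta|\le C|\chi|.
\end{equation}
Here $C$ does not grow with $\tau$. The matrix $\Omega$ has first row $-(1/1!,\dots,1/r!)$, ones on the subdiagonal, and zeros elsewhere. Its characteristic polynomial is $E_r$, where $E_j(\omega):=\sum_{i=0}^j\omega^{j-i}/i!$. We set
\[
\alpha_r:=\max\{\Re\omega\mid E_r(\omega)=0\}.
\]
The following facts are classical; we include the short proof.

\begin{lemma}\label{L:exp}
The zeros of $E_r$ are simple, and none of them is a zero of $E_j$ with $j<r$. Moreover, $\alpha_r<0$ for $r\le4$ and $\alpha_r>0$ for $r\ge5$.
\end{lemma}
\begin{proof}
The zeros of $E_j$ are the reciprocals of those of $f_j(w):=\sum_{i\le j}w^i/i!$. They are simple because $f_r-f_r'=w^r/r!$. By the Enestr\"om--Kakeya theorem, the zeros of $f_j$ lie in $0<|w|\le j$, and the nonzero zeros of $f_r-f_j$ lie in $|w|\ge j+2$. So $f_j$ and $f_r$ have no common zero.

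The first three Hurwitz determinants of $r!f_r$ are $r$, $2r(r-1)$, and $2r^2(r-1)(r-2)(5-r)$. This proves the case $r\le4$. For $r\ge6$ the third determinant is negative. By continuity, this is impossible if all zeros lie in the closed left half-plane. For $r=5$ it vanishes, so $f_5$ is not Hurwitz. But $f_5$ has no imaginary zero, since $\operatorname{Im}f_5(\rmi x)=x(x^4-20x^2+120)/120$ vanishes for real $x$ only at $x=0$.
\end{proof}

\subsection{Relative degree at most four}
\begin{theorem}\label{T:low}
Let Assumptions~\ref{A:basic}, \ref{A:rich}, and~\ref{A:rank} hold, let $\clZ$ be Hurwitz, and let $r\le4$. There is $\tau$ such that, for $N,T\ge\tau$ and all $\sigma\in\fkS$, the solution of \eqref{eq:cl} satisfies
\begin{align}
|y(t)|&\le C\kappa(T)^{r-1}e^{-ct}|y_\circ|\quad\text{on }[0,T],&&\text{if }g=0,\label{eq:decay}\\
\|y\|_{L^2(0,T;H)}&\le C\big(1+\sqrt T/N\big)\|g\|_\infty,&&\text{if }y_\circ=0.\label{eq:forget}
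\end{align}
The solution for general data is the sum of these two solutions.
\end{theorem}
\begin{proof}
Let $X$ and $Y$ be the norms of $\chi$ and $\eta$ for scalar products in which $\Omega$ and $\clZ$ are strictly dissipative. Put $\mu(t):=m(T-t)$. For large $\tau$, \eqref{eq:scaled} and Lemma~\ref{L:kappa} give, almost everywhere on $[0,T-\tau]$,
\begin{equation}\label{eq:XY}
\dot X\le-c\mu X+CY+C|v|,\qquad\dot Y\le-cY+CX,\qquad\mu\ge\tau.
\end{equation}
On this interval we also have $|y|\le C(X+Y)$.

If $g=0$, then $v=0$. For large $\tau$, \eqref{eq:XY} shows that $X+(2C/c)Y$ decays at a fixed exponential rate. Its initial value is at most $C\kappa(T)^{r-1}|y_\circ|$. On $[T-\tau,T]$ the gain is bounded by Lemma~\ref{L:v}. This proves \eqref{eq:decay}.

Now let $y_\circ=0$. Since $|\dot\mu|\le1$, \eqref{eq:XY} and Young's inequality yield, for large $\tau$,
\[
\frac{\mathrm d}{\mathrm dt}\frac{X^2}\mu\le-cX^2+C\frac{Y^2+v^2}{\mu^2},\qquad\frac{\mathrm d}{\mathrm dt}Y^2\le-cY^2+CX^2.
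\]
We add a small multiple of the second inequality to the first, and then fix $\tau$ so large that $CY^2/\mu^2$ is absorbed. Integration gives
\[
|y(T-\tau)|^2+\int_0^{T-\tau}|y|^2\rmd t\le C\int_0^{T-\tau}\Big(\frac1{N^2}+\frac1{(T-t)^2}\Big)v^2\rmd t\le C\Big(\frac T{N^2}+1\Big)\|g\|_\infty^2.
\]
The last step uses Lemma~\ref{L:v}, on $(0,T)$ for the first term and on the intervals $2^i\tau\le T-t\le2^{i+1}\tau$ for the second. On $[T-\tau,T]$, Lemma~\ref{L:v} and Gronwall's lemma complete the proof.
\end{proof}

Expanding the square shows that the mean tracking error approaches that of a plant which stays at the origin.

\begin{corollary}
Under the assumptions of Theorem~\ref{T:low}, with $y_\circ=0$,
\[
\Big|\frac1T\int_0^T|Q(y-g)|^2\rmd t-\frac1T\int_0^T|Qg|^2\rmd t\Big|\le C\Big(\frac1{\sqrt T}+\frac1N\Big)\|g\|_\infty^2.
\]
\end{corollary}

\subsection{Relative degree at least five}
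\begin{theorem}\label{T:high}
Let Assumptions~\ref{A:basic}, \ref{A:rich}, and~\ref{A:rank} hold, let $\clZ$ be Hurwitz, and let $r\ge5$. Let $g=0$ and $y_\circ\notin\clV$. There are constants, depending also on $y_\circ$, such that for $N,T\ge2\tau$ and all $\sigma\in\fkS$ the solution of \eqref{eq:cl} satisfies
\begin{equation}\label{eq:blow}
\Big|\log|y(T)|-\alpha_r\int_0^T\kappa(t)\rmd t\Big|\le CT\ell(T),\qquad\log|y(T)|\ge cT\min\{N,T\}.
\end{equation}
If $S=1$, then also $\log|y(T)|\le CT\min\{N,T\}$.
\end{theorem}
\begin{proof}
Since $E_j=\omega E_{j-1}+1/j!$, the row $\psi_\omega:=(E_0(\omega),\dots,E_{r-1}(\omega))$ is a left eigenvector of $\Omega$ for each zero $\omega$ of $E_r$. By Lemma~\ref{L:exp}, these rows form a basis and have no zero entry. Define
\[
X^2:=\sum_{\Re\omega=\alpha_r}|\psi_\omega\chi|^2,\qquad Y^2:=|\eta|^2+\sum_{\Re\omega<\alpha_r}|\psi_\omega\chi|^2.
\]
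By \eqref{eq:scaled}, there is $\alpha'\in[0,\alpha_r)$ such that, on $[0,T-\tau]$,
\[
|\dot X-\alpha_r\kappa X|\le C\ell(X+Y),\qquad\dot Y\le\alpha'\kappa Y+C\ell(X+Y).
\]
Let $j$ be the largest index with $\xi_j(0)\ne0$. As $\kappa(T)\to\infty$, the vector $\chi(0)/\kappa(T)^{j-1}$ tends to $\xi_j(0)$ times the $j$th unit vector. So there is $M=M(y_\circ)$ such that, for all large $\tau$,
\[
Y(0)<MX(0),\qquad c\le X(0)\le C\kappa(T)^{r-1}.
\]
At a first time with $Y=MX$ we would have $X>0$, because $y$ does not vanish, and
\[
\dot Y-M\dot X\le\big(C\ell(1+M)^2-(\alpha_r-\alpha')\kappa M\big)X<0
\]
for large $\tau$. Hence $Y<MX$ persists, and $|\frac{\mathrm d}{\mathrm dt}\log X-\alpha_r\kappa|\le C\ell$ on $[0,T-\tau]$.

We now fix $\tau$ and integrate. By Theorem~\ref{T:gain}, $|\log X(0)|\le C\ell(T)$. By Lemma~\ref{L:v}, the ratio $|y(T)|/X(T-\tau)$ lies in $[c,C]$, and $\int_0^\tau\kappa(t)\rmd t\le C$. This gives the first estimate in \eqref{eq:blow}.

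Lemma~\ref{L:kappa} gives $\int_0^T\kappa(t)\rmd t\ge cTm(T)$. This dominates $CT\ell(T)$ after a final increase of the threshold for $N$ and $T$. For $S=1$, Theorem~\ref{T:gain} gives the matching upper bound.
\end{proof}

\subsection{Remarks}
The solution of \eqref{eq:cl} is affine in $y_\circ$. For an arbitrary target, the lower bound in \eqref{eq:blow} therefore holds for at least one of the initial states $\pm y_\circ$.

The loss of the target in Theorem~\ref{T:low} is caused by $\bfh$. For $\dot y=\sigma y+u$ and a constant target, the input $-\kappa(y-g)$ with a large constant $\kappa$ tracks $g$ with stationary error $O(1/\kappa)$. By Lemma~\ref{L:v}, however, $\bfB^*\bfh$ cancels the large term $\kappa g$, up to a remainder that is bounded in mean square.

\section{The stationary feedback and unstable zeros}\label{S:stat}
Assume in addition, as in \cite{GKR25}, that $(\bfA,\bfB)$ is stabilizable. By \cite[Lem.~2.6]{GKR25}, this means that no two training systems share an eigenvalue in the closed right half-plane. Assume also that each $(Q,\clA_\sigma)$ is detectable. Then $\bfPi(t)$ converges to the stabilizing solution $\bfPi_\infty$ of the algebraic Riccati equation \cite[Ch.~3]{KS}. Put
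\[
\bfK:=\bfB^*\bfPi_\infty,\quad k_\infty:=\bfK\clE,\quad\kappa_\infty:=k_\infty B,\quad p_\sigma(s):=\det(s-\clA_\sigma).
\]
Theorem~\ref{T:gain} and Lemmas~\ref{L:kappa} and~\ref{L:zero} pass to the limit, with $m=N$. In particular, $cN\le\kappa_\infty\le CN$ for large $N$.

The return difference of the extended system is
\begin{equation}\label{eq:R}
R(s):=1+\bfK(s-\bfA)^{-1}\bfB=\frac{\det(s-\bfA+\bfB\bfK)}{\prod_ip_{\sigma_i}(s)}.
\end{equation}
Kalman's identity \cite{Kalman} states that
\begin{equation}\label{eq:kalman}
|R(\rmi\omega)|^2=1+\frac1N\sum_{i=1}^N|Q(\rmi\omega-\clA_{\sigma_i})^{-1}B|^2,\qquad\omega\in\bbR.
\end{equation}
Apply the maximum principle to $1/R$ divided by the Blaschke product of its zeros. This gives
\begin{equation}\label{eq:blaschke}
|R(s)|\ge\prod_\lambda\Big|\frac{s+\bar\lambda}{s-\lambda}\Big|,\qquad\Re s>0,
\end{equation}
where $\lambda$ runs through the eigenvalues of $\bfA$ with $\Re\lambda>0$, with multiplicity.

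\begin{theorem}\label{T:stat}
Let Assumptions~\ref{A:basic}, \ref{A:rich}, and~\ref{A:rank} hold, with $(\bfA,\bfB)$ stabilizable and each $(Q,\clA_\sigma)$ detectable. Let $\gamma$ be the largest real part of an eigenvalue of $\clA_\sigma-Bk_\infty$. For $N\ge\tau$ and all $\sigma\in\fkS$ the following holds.
\begin{enumerate}
\item Let $\clZ$ be Hurwitz. If $r\le4$, then $\gamma\le-c$. If $r\ge5$, then $\gamma=\alpha_r\kappa_\infty+O(\log N)\ge cN$.
\item Let $\clZ$ have an eigenvalue $\zeta$ with $\Re\zeta>0$. Then $|k_\infty|\ge e^{cN}$. If $r\ge2$, then $\gamma\ge e^{cN}$.
\item Let $r=1$ and $\det(s-\clZ)=(s-\zeta)z_-(s)$, with $\zeta>0$ and $z_-$ Hurwitz. Then $\gamma<0$ if and only if $p_\sigma(\zeta)\prod_{i=1}^Np_{\sigma_i}(\zeta)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The estimates \eqref{eq:scaled} hold with $\kappa=\kappa_\infty$ and $v=0$. For $r\le4$ we argue as for \eqref{eq:decay}. For $r\ge5$, the matrix in the variables $(\chi,\eta)$ is $\diag(\kappa_\infty\Omega,0)+O(\log N)$. We diagonalize $\Omega$ and apply Gershgorin's theorem.

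(2) Let $\clZ\eta=\zeta\eta$ with $\eta\ne0$. By \eqref{eq:nf}, $(\clA_\sigma-\zeta)\eta=BF\eta$ for all $\sigma$. Here $F\eta\ne0$, since the training systems have no common unstable eigenvalue. A left eigenvector of $\clA_\sigma$ for $\zeta$ would then annihilate $B$, contrary to stabilizability. So $|p_\sigma(\zeta)|\ge c$ on $\fkS$, and $(\zeta-\clA_\sigma)^{-1}B=-\eta/(F\eta)$ does not depend on $\sigma$. Consequently, $\phi(s):=\det(s-\clA_\sigma+Bk_\infty)$ satisfies
\begin{equation}\label{eq:match}
\phi(\zeta)=p_\sigma(\zeta)\big(1+k_\infty(\zeta-\clA_\sigma)^{-1}B\big)=p_\sigma(\zeta)R(\zeta).
\end{equation}
At $s=\zeta$, all factors in \eqref{eq:blaschke} are at least $1$, and at least $\varepsilon N$ of them exceed $1+c$. Thus the zeros $s_1,\dots,s_n$ of $\phi$ satisfy $\max_i|s_i|\ge e^{cN}$ for large $N$. The bound for $k_\infty$ follows.

Let $r\ge2$. Then $\sum_is_i=\tr\clA_\sigma-\kappa_\infty=O(N)$ and, by \eqref{eq:gain},
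\[
\sum_is_i^2=\tr\clA_\sigma^2-2k_\infty B_2+\kappa_\infty^2=O(N^2).
\]
The first relation gives $\sum_i|\Re s_i|\le2n\max\{\gamma,0\}+CN$. Hence
\[
e^{2cN}\le\sum_i|s_i|^2=2\sum_i(\Re s_i)^2-\sum_is_i^2\le C(\max\{\gamma,0\}+N)^2,
\]
which proves the bound for $\gamma$.

(3) A Schur complement in \eqref{eq:coord} gives
\[
\phi(s)=(s+\kappa_\infty-a_1)(s-\zeta)z_-(s)+(k_\infty-F)\adj(s-\clZ)a'.
\]
We split $a'$ along $\ker(\zeta-\clZ)\oplus\clV_-$ and use Lemma~\ref{L:zero}. This yields $\phi=\rho z_-+\phi_0$, where $\rho\in\bbR$, $\phi_0(\zeta)=0$, and $\phi_0$ has coefficients $O(N)$. By \eqref{eq:match}, $\rho=p_\sigma(\zeta)R(\zeta)/z_-(\zeta)$, so $|\rho|\ge e^{cN}$.

Therefore $\phi/\rho\to z_-$ as $N\to\infty$, uniformly in $\varSigma$ and $\sigma$, and $n-2$ zeros of $\phi$ approach those of $z_-$. The other two are the zeros of a real quadratic. Their sum is $-\kappa_\infty+O(1)<0$. Evaluating $\phi$ at $0$ shows that their product is $\rho(1+o(1))$. So $\phi$ is Hurwitz exactly if $\rho>0$. Finally, $z_-(\zeta)$ and the numerator in \eqref{eq:R} at $\zeta$ are positive, since both polynomials are real, monic, and Hurwitz.
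\end{proof}

We do not decide stability for several inputs, for uncertainty of higher rank, or if the rightmost zeros lie on the imaginary axis. The same applies to $r=1$ with several zeros in the closed right half-plane.

\section{Examples}\label{S:ex}

\subsection{Oscillator}
The first experiment in \cite{GKR24} concerns $\ddot\theta=-\theta-\sigma\dot\theta+u$, with $y=(\theta,\dot\theta)$ and $|Qy|^2=10\theta^2$. Here $r=1$, and the only zero is at the origin. This borderline case can be computed directly, for any set of distinct training parameters.

We have $(-\clA_\sigma)^{-1}B=(1,0)^\top$ and $p_\sigma(0)=1$. By \eqref{eq:R} and \eqref{eq:kalman}, $1+k_\infty(1,0)^\top=R(0)=\sqrt{11}$. Letting $s\to+\infty$ in \eqref{eq:blaschke} bounds $\kappa_\infty$ from below. Thus
\[
\det(s-\clA_\sigma+Bk_\infty)=s^2+(\sigma+\kappa_\infty)s+\sqrt{11},\qquad\kappa_\infty\ge2\sum_{\sigma_i<0}|\sigma_i|.
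\]
The ensemble $\{0,\pm1,\pm2\}$ of \cite{GKR24} therefore stabilizes all $\sigma>-6$. For the mean parameter, $\varSigma=\{0\}$, \eqref{eq:kalman} gives $\kappa_\infty=(2\sqrt{11}-2)^{1/2}\approx2.15$. Among the test parameters $\pm0.8,\pm2.4,\pm4$, this feedback fails exactly for $-2.4$ and $-4$. These are the two failures reported in \cite{GKR24} for $T=5$.

\subsection{A parity effect}
Let $\clA_\sigma=\left[\begin{smallmatrix}\sigma&1\\1&1\end{smallmatrix}\right]$ and $B=L^\top=(1,0)^\top$, let $Q$ and $P$ be identities, and let $\varSigma$ be an equidistant grid in a compact interval. Then $r=1$, $\zeta=1$, and $p_\sigma(1)=-1$. For large $N$, Theorem~\ref{T:stat} shows that the stationary feedback stabilizes every plant if $N$ is odd, and no plant if $N$ is even.

\subsection{Cascade with an uncertain last stage}
For $r\ge2$, consider
\[
\dot y_1=-y_1+u,\qquad\dot y_j=-y_j+y_{j-1}\quad(1<j<r),\qquad\dot y_r=\sigma y_r+y_{r-1},
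\]
with $\fkS=[1-\delta,1+\delta]$, $0<\delta<1$, and identity weights. The relative degree is $r$, and there are no zeros. For small $\delta$, the stationary Riccati feedback of $\sigma=1$ stabilizes all plants. Nevertheless, for $r\ge5$ and every such $\delta$, all sufficiently fine equidistant grids destabilize all plants.

For $r\ge6$ and a small running weight, two training parameters suffice. Take first the stabilizing solution for $Q=0$, so that $R(s)=\prod_{i=1}^2(s+\sigma_i)/(s-\sigma_i)$. With $w:=s+1$, the $j$th entry of $k_\infty$ is the coefficient of $w^{-j}$ in $R$. As the distinct parameters $\sigma_1,\sigma_2$ tend to $1$, it tends to $(j+1)2^j$. The closed-loop polynomials of both training systems then tend to $\sum_{j=0}^r2^jw^{r-j}$, whose zeros are
\[
s=-1+2e^{2\pi\rmi l/(r+1)},\qquad1\le l\le r.
\]
For $r\ge6$ some of them have positive real part. By continuity of the stabilizing solution, the instability persists for small $Q$.

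\subsection{Heat equation}\label{sS:heat}
Let $H=L^2(0,1)$, let $Q$ be the identity, and let $\fkS\subset[1,\infty)$ be compact. For $0<a<b\le1$, consider
\[
\clA_\sigma y=y''-y,\qquad y'(0)=-\sigma y(0),\quad y'(1)=0,\qquad B=\mathbf 1_{(a,b)}.
\]
The domain depends on $\sigma$. This is allowed in the construction of the feedback in \cite[Sect.~2]{GKR24}, although not in the estimates there.

With $\mu:=\sqrt{w+1}$, define $\psi_w(x):=\cosh(\mu(1-x))$ and
\[
p_\sigma(w):=\mu\sinh\mu-\sigma\cosh\mu,\qquad
z(w):=\int_a^b\psi_w\rmd x=\frac2\mu\cosh\frac{\mu(2-a-b)}2\,\sinh\frac{\mu(b-a)}2.
\]
The function $z$ has no zero with $\Re w>-1$. The operator $\clA_\sigma$ is self-adjoint. It has exactly one eigenvalue $\lambda(\sigma)$ above $-1$, given by $\mu\tanh\mu=\sigma$, with eigenfunction $\psi_{\lambda(\sigma)}$. This eigenvalue lies in $[c,C]$ and increases strictly with $\sigma$.

For distinct training parameters, the $\lambda_i:=\lambda(\sigma_i)$ are distinct and $z(\lambda_i)\ne0$. So $(\bfA,\bfB)$ is stabilizable, and the algebraic Riccati equation has a stabilizing solution $\bfPi_\infty$ \cite[Part~V, Ch.~1]{BDDM}. We define $\bfK$, $k_\infty$, $\kappa_\infty$, and $R(s)=1+\bfK(s-\bfA)^{-1}\bfB$ as before. The identity \eqref{eq:kalman} remains valid.

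\begin{theorem}
For the heat equation above, let $\varSigma$ consist of $N$ distinct parameters, and put $\kappa_0:=2\sum_i\lambda_i$ and $s_0:=(2\kappa_0/a)^{2/3}$. If $N\ge\tau$, then for every $\sigma\in\fkS$ the operator $\clA_\sigma-Bk_\infty$ has an eigenvalue $s$ with $|s/s_0-1|\le CN^{-1/6}$. In particular, $\Re s\ge cN^{2/3}$.
\end{theorem}
\begin{proof}
It suffices to find such a zero of $R_\sigma(s):=1+k_\infty(s-\clA_\sigma)^{-1}B$, because $(s-\clA_\sigma)^{-1}B$ is then an eigenfunction. All limits below are uniform in $\varSigma$ and $\sigma$.

\emph{Step 1: factorizing $R$.} Write $\bfK\bfx=\sum_iK_ix_i$. The residue of $R$ at $\lambda_i$ is
\[
\rho_i:=z(\lambda_i)\,K_i\psi_{\lambda_i}/\|\psi_{\lambda_i}\|_H^2.
\]
It is nonzero, since otherwise $\lambda_i$ would be an eigenvalue of $\bfA-\bfB\bfK$. The function $1/R=1-\bfK(s-\bfA+\bfB\bfK)^{-1}\bfB$ is holomorphic for $\Re s\ge0$. Hence
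\[
R(s)=R_0(s)\prod_{i=1}^N\frac{s+\lambda_i}{s-\lambda_i},
\]
where $R_0$ is holomorphic and zero-free in the closed right half-plane, and tends to $1$ at infinity there. By \eqref{eq:kalman}, $0\le\log|R_0(\rmi\omega)|\le C/(1+\omega^2)$. The Poisson formula $\log R_0(s)=\frac1\pi\int_\bbR\frac{\log|R_0(\rmi\omega)|}{s-\rmi\omega}\rmd\omega$ gives
\[
1\le|R_0(s)|\le C,\qquad|\log R_0(s)|\le C/\Re s.
\]
In particular, $\kappa_\infty=\lim_{s\to+\infty}s(R(s)-1)\le\kappa_0+C\le CN$.

\emph{Step 2: a formula for $R_\sigma$.} Suppose that $x_i\perp\psi_{\lambda_i}$ for all $i$. The input $u=0$ shows that $\langle\bfPi_\infty\bfx,\bfx\rangle\le\max_i\|x_i\|_H^2$. By the Cauchy--Schwarz inequality, $|\bfK\bfx|\le\sqrt{\kappa_\infty}\max_i\|x_i\|_H$. For arbitrary $\bfx$ it follows that
\begin{equation}\label{eq:Kx}
\bfK\bfx=\sum_i\frac{\rho_i}{z(\lambda_i)}\int_0^1x_i\psi_{\lambda_i}+O\big(\sqrt N\max_i\|x_i\|_H\big).
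\end{equation}
Let $\Re s\ge1+\max_{\fkS}\lambda$ and $y:=(s-\clA_\sigma)^{-1}B$. Green's formula gives
\[
z(w)=(s-w)\int_0^1y\psi_w+y(0)p_\sigma(w).
\]
Put $h:=p_\sigma/z$. The choice $w=s$ yields $y(0)=1/h(s)$, and so
\[
\frac1{z(w)}\int_0^1y\psi_w=\frac{1-h(w)/h(s)}{s-w}.
\]
For $\sigma=\sigma_i$ and $w=\lambda_i$, the right-hand side equals $1/(s-\lambda_i)$. We apply \eqref{eq:Kx} to $\bfx=\clE y-(s-\bfA)^{-1}\bfB$ and find
\[
R_\sigma(s)=R(s)-\frac1{h(s)}\sum_i\frac{\rho_ih(\lambda_i)}{s-\lambda_i}+O(\sqrt N).
\]
Let $\Gamma$ be the positively oriented boundary of $\{|w|<s_0,\ \Re w>0\}$. For large $N$ and $\Re s>s_0$, the residue theorem gives
\begin{equation}\label{eq:contour}
\frac{R_\sigma(s)}{R(s)}=1-\frac1{2\pi\rmi}\int_\Gamma\frac{R(w)h(w)}{R(s)h(s)}\,\frac{\mathrm dw}{s-w}+O\Big(\frac{\sqrt N}{|R(s)|}\Big).
\end{equation}

\emph{Step 3: the saddle point.} Put $M:=\kappa_0/s_0=a\sqrt{s_0}/2$, which is of exact order $N^{1/3}$. As $w\to\infty$ with $\Re w\ge0$, we have $h(w)=we^{a\sqrt w}(1+o(1))$. For $|w|\ge s_0$, the product in Step~1 equals $\exp(\kappa_0/w+O(N/s_0^3))$. Therefore, as $N\to\infty$, for $|\omega|\ge1$ and $\Re\omega\ge0$,
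\[
(Rh)(s_0\omega)=R_0(s_0\omega)\,s_0\omega\,e^{Mf(\omega)}(1+o(1)),\qquad f(\omega):=\frac1\omega+2\sqrt\omega.
\]
Here $f(\omega)=3+\frac34(\omega-1)^2+O(|\omega-1|^3)$, and
\[
\Re f(e^{\rmi\vartheta})=\cos\vartheta+2\cos(\vartheta/2)\le3-c\vartheta^2,\qquad|\vartheta|\le\pi/2.
\]

Let $s=s_0(1+\varsigma/\sqrt M)$, with $\varsigma$ in a compact subset of the open right half-plane. For large $N$ we have $|R(s)|\ge e^{M/2}$, so the last term in \eqref{eq:contour} tends to zero. We also have $|R(s)h(s)|\ge cs_0e^{3M}$. On the vertical side of $\Gamma$ we have $|Rh|\le Cs_0e^{\sqrt2M}$, so this side contributes $o(1)$.

On the arc we substitute $w=s_0e^{\rmi\theta/\sqrt M}$. Since $|s-w|\ge s_0\Re\varsigma/\sqrt M$, the new integrand is dominated by $Ce^{-c\theta^2}$. For fixed $\theta$, both $R_0(w)$ and $R_0(s)$ tend to $1$. Thus, locally uniformly in $\varsigma$,
\[
\frac{R_\sigma(s)}{R(s)}\to1-\frac1{2\pi}\int_\bbR\frac{e^{-3(\theta^2+\varsigma^2)/4}}{\varsigma-\rmi\theta}\rmd\theta=\frac12\erfc\Big(-\frac{\sqrt3}2\varsigma\Big).
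\]
We used that $\frac1\pi\int_\bbR\frac{e^{-\theta^2}}{x-\rmi\theta}\rmd\theta=e^{x^2}\erfc x$ for $\Re x>0$ \cite[Sect.~7.7]{NIST}. The function $\erfc$ has zeros in the open left half-plane \cite[Sect.~7.13]{NIST}. So the limit has a zero with $\Re\varsigma>0$. By Hurwitz's theorem, for all large $N$ the function $R_\sigma$ vanishes at a point $s$ whose $\varsigma$ is close to that zero.
\end{proof}

\end{document}
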